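# Halving Hyperplanes and the Order of the Best Resubstitution Bound for Linear Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—For linear discrimination in a fixed dimension $d\ge2$, the best distribution-free bound on the probability that the resubstitution estimate misses a state-conditional error probability by $\epsilon$ is identified, up to factors depending only on $d$, for $n^{-1/2}\le\epsilon\le1/4$. It is an explicit exponential times the largest expected number of halving hyperplanes of about $4n\epsilon^2$ random points. A two-sided estimate is also given for each distribution that puts no mass on hyperplanes. Consequently the polynomial factor $(n\epsilon^2)^{d-1/2}$ given by Talagrand's inequality can be lowered by a power, the factor $(n\epsilon^2)^{d-1}$ is too small, and the sufficiency of $(n\epsilon^2)^{1+o(1)}$ in the plane is equivalent to the halving line conjecture.**

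## I. Introduction

A statistician holds two independent samples of vectors in $\mathbf R^d$, one for each value of a state $\theta\in\{1,2\}$, and uses them in any manner to select a vector $w$ and a number $w_0$. A new observation $X$ is assigned to state 1 if $w^tX\ge w_0$, and to state 2 otherwise.

Fix one of the states. Let $\mu$ be the distribution of $X$ in that state, and let $\mu_n$ be the empirical measure of the corresponding sample $X_1,\dots,X_n$. The observations from this state that are misclassified fill a half-space $H$. The probability of error is therefore $L=\mu(H)$, its resubstitution estimate is $\hat L=\mu_n(H)$, and

$$|\hat L-L|\le\Delta_n:=\sup_H|\mu_n(H)-\mu(H)|, \tag{1}$$

where $H$ ranges over all open and closed half-spaces. Devroye and Wagner [1] combined (1) with the inequality of Vapnik and Chervonenkis [2] to obtain, for every $\mu$,

$$P\{|\hat L-L|\ge\epsilon\}\le4(1+2^dn^d)e^{-n\epsilon^2/8}. \tag{2}$$

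We ask what ought to stand on the right of (2). That is, we seek

$$Q_d(n,\epsilon)=\sup P\{|\hat L-L|\ge\epsilon\},$$

the supremum being over all distributions and all linear procedures.

For $d=1$ the bound $2e^{-2n\epsilon^2}$ is classical [3], [4]. For general $d$, Devroye [5] obtained the same exponential with a factor polynomial in $n$. Since half-spaces have covering numbers $O(\delta^{-d})$, Talagrand's theorem [6] gives

$$Q_d(n,\epsilon)\le C(n\epsilon^2)^{d-1/2}e^{-2n\epsilon^2},\qquad n\epsilon^2\ge1. \tag{3}$$

This is the smallest distribution-free factor known to us. Recent refinements of the Vapnik–Chervonenkis bound in other directions appear in [9], [10]. For orthants in place of half-spaces, Adler and Brown [7] showed that the Gaussian limit obeys such a bound with the power $d-1$ for every distribution (see also [8]). One might expect the same power here. We shall see that it is wrong, and that the correct factor is a quantity from combinatorial geometry.

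Call $\mu$ *regular* if it gives zero mass to every hyperplane. Given $2k+d$ points in general position, a *halving hyperplane* passes through $d$ of them and has $k$ on each side. We use three counts:

- $h_\mu(k)$ is the expected number of halving hyperplanes of $2k+d$ independent points from $\mu$.
- $\bar h_d(k)$ is the supremum of $h_\mu(k)$ over regular $\mu$.
- $h_d^*(k)$ is the largest number of halving hyperplanes of any $2k+d$ points in general position.

For regular $\mu$, pass a hyperplane through $d$ independent points from $\mu$, choose a side by a fair coin, and let $\xi$ be the mass of that side. Finally, put

$$K(p)=(p+\epsilon)\log\frac{p+\epsilon}{p}+(1-p-\epsilon)\log\frac{1-p-\epsilon}{1-p},\qquad \kappa=\min_pK(p),$$

with $K(p)=\infty$ if $p=0$ or $p>1-\epsilon$. One has $2\epsilon^2\le\kappa=2\epsilon^2+O(\epsilon^4)$.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$.

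**Theorem 1.** *Let $d\ge2$, let $\mu$ be regular, and let $n^{-1/2}\le\epsilon\le1/4$. Then*

$$P\{\Delta_n\ge\epsilon\}\asymp(n\epsilon^2)^{d-1/2}\,Ee^{-nK(\xi)}. \tag{4}$$

*If also $\epsilon\le(n\log n)^{-1/4}$, then*

$$P\{\Delta_n\ge\epsilon\}\asymp h_\mu(\lceil2n\epsilon^2\rceil)\,e^{-2n\epsilon^2}. \tag{5}$$

The next theorem covers all distributions, regular or not.

**Theorem 2.** *For $d\ge2$ and $n^{-1/2}\le\epsilon\le1/4$,*

$$Q_d(n,\epsilon)\asymp\bar h_d(\lceil2n\epsilon^2\rceil)\,e^{-n\kappa}. \tag{6}$$

**Theorem 3.** *For $d\ge2$ and $k\ge2$,*

$$c\,k^{(d-1)/2}h_d^*(\lceil\sqrt k\,\rceil)\le\bar h_d(k)\le h_d^*(k), \tag{7}$$

$$c\,k^{d-1}e^{c\sqrt{\log k}}\le\bar h_d(k)\le Ck^{d-1/2-\gamma_d}, \tag{8}$$

*where $\gamma_d>0$ and one may take $\gamma_2=1/3$. Consider the assertion that, for some constant $C_{d,a}$,*

$$Q_d(n,\epsilon)\le C_{d,a}(n\epsilon^2)^ae^{-2n\epsilon^2}\quad\text{whenever }n^{-1/2}\le\epsilon\le1/4. \tag{9}$$

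*It is true for $a=d-1/2-\gamma_d$, which is $7/6$ in the plane. It is false for $a=d-1$. It is true for every $a>d-1$ if and only if $h_d^*(k)=k^{d-1+o(1)}$.*

Inequality (2) counts all the ways in which half-spaces divide $2n$ points. By (5), one should count only the hyperplanes that bisect about $4n\epsilon^2$ points, and the resulting inequality can then be reversed for every regular distribution. No density or smoothness is required, and the constants do not depend on $\mu$.

For $d=2$, the last condition in Theorem 3 is the conjecture of Erdős, Lovász, Simmons and Straus [11]. Tóth [12] proved that $h_d^*(k)\ge ck^{d-1}e^{c\sqrt{\log k}}$. Dey [13] proved that $h_2^*(k)=O(k^{4/3})$, and a small power saving has recently been announced [14]. Expected counts were studied by Bárány and Steiger [15], and by Leroux and Rademacher [16], who obtained $\bar h_2(k)=O(k^{5/4})$. We do not determine the growth of $\bar h_d$. Theorem 2 shows that doing so is the same problem as finding the order of the best form of (2). Our constants are not explicit.

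The upper bound in Theorem 1 chains from the scale $1/(n\epsilon^2)$, as in [6], [8], over brackets obtained from a weighted form of Chazelle's hierarchical cuttings [17]. The lower bound is a second moment argument. Its difficulty is that a half-space may have far too many close neighbors. We use the zone theorem [18] to show that such half-spaces are a minority, even within the thin family that nearly bisects $\mu$.

## II. Proofs

### A. Notation

Write $\lambda=\epsilon\sqrt n\ge1$. The letter $\lambda_0$ denotes a sufficiently large constant depending only on $d$.

Identify $x\in\mathbf R^d$ with $z=(x,1)$. Until Lemma 8 we use only that $\mu$ is a distribution on $\mathbf R^{d+1}$ giving zero mass to every proper linear subspace. For $u,v$ on the unit sphere $\mathbb S$ of $\mathbf R^{d+1}$, let

$$H_u=\{z:u^tz\ge0\},\qquad p(u)=\mu(H_u),\qquad\rho(u,v)=\mu(H_u\triangle H_v).$$

Both $p$ and $\rho$ are continuous, and $|p(u)-p(v)|\le\rho(u,v)$. Each $z\neq0$ determines a great sphere $z^\perp\subset\mathbb S$. If $Z$ has distribution $\mu$, then $\rho(u,v)$ is the probability that $Z^\perp$ separates $u$ from $v$.

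The great spheres of $d$ independent points meet in two antipodal points. Let $\nu$ be the distribution of one of these, chosen by a fair coin. Then $\nu$ gives no mass to any great sphere, and $\xi$ is distributed as $p(u)$ under $\nu$.

Put $S(B)=n(\mu_n(B)-\mu(B))$. Taking complements shows that $n\Delta_n=\sup_uS(H_u)$.

With $\varphi(y)=1/(y(1-y))$, Taylor's formula gives

$$K(p)=\int_0^\epsilon(\epsilon-y)\varphi(p+y)\,dy. \tag{10}$$

Hence $K$ is minimized at a point $p^*\in(1/2-\epsilon,1/2)$. Also $K''\ge16\epsilon^2$ on $(0,1-\epsilon)$, and $K''\le C\epsilon^2$ on $J=[1/5,3/5]$. The function $W(p)=e^{-n(K(p)-\kappa)}$ therefore satisfies

$$W(p)\le e^{-8\lambda^2(p-p^*)^2}\ \text{ on }[0,1],\qquad W(p)\ge c\ \text{ if }|p-p^*|\le\frac1{20\lambda}. \tag{11}$$

Set

$$F(p)=W(p)+\lambda^{-2},\qquad I=EF(\xi).$$

For $\lambda\ge\lambda_0$,

$$F(p')\le CF(p)\quad\text{whenever }|p-p'|\le\lambda^{-11/10}. \tag{12}$$

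Indeed, if $|p'-p^*|\ge\lambda^{-9/10}$, then $W(p')\le C\lambda^{-2}$ by (11). Otherwise $n|K'|\le C\lambda^{11/10}$ between $p$ and $p'$.

### B. Two probability estimates

Let $\psi_p(\beta)=\log(1-p+pe^\beta)-\beta p$. Then $K(p)=\sup_\beta\{\beta\epsilon-\psi_p(\beta)\}$. For $p\in J$ the supremum is attained at

$$\beta(p)=\int_0^\epsilon\varphi(p+y)\,dy\in[4\epsilon,8\epsilon].$$

**Lemma 1.** *Let $B,B'$ be Borel sets, let $0\le s\le1$, and suppose that $n\mu(B\triangle B')\,s(s+\epsilon)\le6$. Then, for every $t$,*

$$P\{S(B)\ge n\epsilon-8/\epsilon,\ S(B)-S(B')\ge t\}\le C\lambda^{-1}e^{-n\kappa}F(\mu(B))\,e^{-st}.$$

*Proof.* Put $p=\mu(B)$, $\delta=\mu(B\triangle B')$ and $x=n\epsilon-8/\epsilon$. Let $f_1$ and $f_2$ be $1_B$ and $1_B-1_{B'}$ centered at their means. Take any $\beta\in[4\epsilon,8\epsilon]$, so that $\beta\le2$.

The probability measure proportional to $e^{\beta f_1}\mu$ has density between $e^{-\beta}$ and $e^\beta$. Under it, $f_2$ has mean at most $C\epsilon\delta$ and second moment at most $C\delta$. Consequently

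$$\Big(\int e^{\beta f_1+sf_2}d\mu\Big)^n\le e^{n\psi_p(\beta)+Cn\delta s(s+\epsilon)}\le Ce^{n\psi_p(\beta)}.$$

Let $\tilde E$ refer to sampling from the probability measure proportional to $e^{\beta f_1+sf_2}\mu$. Changing measure bounds the required probability by

$$Ce^{n\psi_p(\beta)-n\beta\epsilon-st}\ \tilde E\big[e^{-\beta(S(B)-x)};\,S(B)\ge x\big]. \tag{13}$$

If $p\in J$, choose $\beta=\beta(p)$. Under the new measure $n\mu_n(B)$ is binomial with parameter bounded away from 0 and 1, so its point probabilities are at most $C/\sqrt n$. Summing a geometric series bounds the expectation in (13) by $C/(\beta\sqrt n)\le C/\lambda$, as required.

If $p\notin J$, choose $\beta=\beta(p^*)$ and bound the expectation by 1. The function $p\mapsto\beta\epsilon-\psi_p(\beta)$ lies below $K$ and equals it at $p^*$, so its derivative vanishes there. Its second derivative is at least $(1-e^{-\beta})^2\ge c\epsilon^2$. Since $|p-p^*|\ge1/20$, (13) is at most $Ce^{-n\kappa-c\lambda^2-st}\le C\lambda^{-3}e^{-n\kappa-st}$. ∎

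**Lemma 2.** *Let $E_u$ be the event $\{n\epsilon<S(H_u)\le n\epsilon+1/\epsilon\}$. If $p(u)\in J$, then for every $v$,*

$$P(E_u)\ge c\lambda^{-1}e^{-n\kappa}W(p(u)),\qquad P(E_v\mid E_u)\le2e^{-\lambda^2\rho(u,v)/20}.$$

*Proof.* Write $p=p(u)$ and $\rho=\rho(u,v)$. Changing measure with $\beta(p)$ gives

$$P(E_u)\ge e^{-nK(p)-8}\,P\{0<N-EN\le1/\epsilon\},$$

where $N$ is binomial $(n,p+\epsilon)$. Since $4\le1/\epsilon\le\sqrt n$ and $0.2\le p+\epsilon\le0.85$, Stirling's formula bounds the last probability below by $c/\lambda$.

Next, condition on which sample points lie in $H_u$. Put

$$a=\mu(H_u\setminus H_v)/p,\qquad b=\mu(H_v\setminus H_u)/(1-p),$$

so that $\rho\le a+b\le5\rho$. The indicators of $H_v$ remain independent, and $S(H_v)$ has conditional mean $(1-a-b)S(H_u)$ and conditional variance at most $5n\rho$. On $E_u$ this mean is at most $n\epsilon-n\epsilon\rho+1/\epsilon$.

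A centered indicator $Y$ satisfies $Ee^{sY}\le e^{s^2EY^2}$ for $0\le s\le1$. Thus

$$P(E_v\mid E_u)\le\exp\{-s(n\epsilon\rho-1/\epsilon)+5s^2n\rho\}.$$

Take $s=\epsilon/10$. ∎

### C. Subdividing the sphere

A *simplex* $\sigma$ is the intersection of $\mathbb S$ with a closed cone generated by $d+1$ linearly independent vectors. Let

$$\omega(\sigma)=\mu\{z:z^\perp\text{ meets }\sigma\}.$$

Then $\rho\le\omega(\sigma)$ on $\sigma\times\sigma$, and $\nu(\sigma)\le\omega(\sigma)^d$. A *subdivision* of a set is a finite family of simplices with disjoint interiors whose union is that set.

We use the following random subdivision. Let $\sigma$ be a simplex with $\omega(\sigma)>0$, or the whole sphere. Let $\mu_\sigma$ be $\mu$ conditioned on $z^\perp$ meeting $\sigma$, and draw $t>d$ points from $\mu_\sigma$. Their great spheres cut $\sigma$ into convex polytopes. Almost surely each vertex of this complex lies on exactly $d$ of the sampled spheres and the spheres bounding $\sigma$.

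Take the barycentric subdivision of the complex. Each of its simplices contains one vertex of the complex, and each such vertex belongs to at most $2^dd!$ simplices. The construction has three further properties.

(a) At most $Ct^{d-1}$ vertices of the complex lie on the boundary of $\sigma$.

(b) For $f\ge0$, the expected sum of $f$ over the other vertices is $2\binom td\omega(\sigma)^{-d}\int_\sigma f\,d\nu$.

(c) With probability at least $3/4$, every new simplex $\sigma'$ has $\omega(\sigma')\le C_0\,\omega(\sigma)(\log t)/t$, where $C_0$ depends only on $d$.

Property (b) holds because $d$ spheres with a common point in $\sigma$ must all meet $\sigma$. Property (c) follows from the $\epsilon$-net theorem [20]: in a class of bounded Vapnik–Chervonenkis dimension, with probability at least $3/4$, every set missed by $t$ independent points has mass $O((\log t)/t)$. We apply it to the sets $\{z:z^\perp\text{ meets the interior of }\sigma'\}$, which are Boolean combinations of $2d+2$ half-spaces.

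The next lemma is Chazelle's argument [17], written for a measure.

**Lemma 3.** *If $\omega(\sigma)\le\eta$ and $0<\delta\le\eta$, then $\sigma$ has a subdivision into at most*

$$C\big[\nu(\sigma)\delta^{-d}+(\eta/\delta)^{d-1/2}\big]$$

*simplices, each with $\omega\le\delta$.*

*Proof.* Let $t$ be a large constant and $q=C_0(\log t)/t<1$. We claim that $\sigma$ can be subdivided into at most

$$q^{-(d-1/2)}+C\nu(\sigma)\eta^{-d}$$

simplices with $\omega\le q\eta$. If $\omega(\sigma)\le q\eta$, keep $\sigma$. Otherwise (a)–(c) and Markov's inequality give such a subdivision with at most

$$C_1t^{d-1}+C_1t^d\nu(\sigma)(q\eta)^{-d}$$

simplices, where $C_1$ does not depend on $t$. Fix $t$ so that $C_1t^{d-1}\le q^{-(d-1/2)}$. This proves the claim.

Apply the claim repeatedly. The number $N_j$ of simplices after $j$ rounds satisfies

$$N_{j+1}\le q^{-(d-1/2)}N_j+C\nu(\sigma)(q^j\eta)^{-d}.$$

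Hence $q^{jd}N_j\le q^{j/2}+C\nu(\sigma)\eta^{-d}$. Stop at the first $j$ with $q^j\eta\le\delta$. ∎

Write $F(\sigma)=\sup_{u\in\sigma}F(p(u))$.

**Lemma 4.** *For $\lambda\ge\lambda_0$ and $0<\delta\le\lambda^{-3/2}$, the sphere has a subdivision $\Sigma$ with $\omega(\sigma)\le\delta$ for all $\sigma\in\Sigma$ and*

$$\sum_{\sigma\in\Sigma}F(\sigma)\le C\delta^{-d}I.$$

*Proof.* Take $t=\lceil\lambda^{6/5}\rceil$ and $\eta=C_0(\log t)/t$, so that $\delta\le\eta\le\lambda^{-11/10}$. Apply the random subdivision to the whole sphere. By (b), (c) and Markov's inequality, some outcome $\Sigma'$ has $\omega\le\eta$ throughout, while the sum of $F(p(v))$ over the vertices $v$ of its complex is at most $Ct^dI$.

By (12), $F(p(\cdot))$ varies by a bounded factor on each simplex of $\Sigma'$. Therefore

$$\sum_{\sigma\in\Sigma'}F(\sigma)\le Ct^dI,\qquad\sum_{\sigma\in\Sigma'}F(\sigma)\nu(\sigma)\le CI.$$

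Refine each simplex by Lemma 3. The resulting sum is at most

$$C\delta^{-d}I\,\big[1+(\delta t)^{1/2}(\log t)^{d-1/2}\big].$$

The bracket is bounded because $\delta t\le2\lambda^{-3/10}$. ∎

### D. The neighbors of a typical half-space

The zone theorem [18] states that, in an arrangement of $m$ hyperplanes in $\mathbf R^d$, the cells meeting one further hyperplane have $O(m^{d-1})$ faces in total. Central projection makes it applicable inside any simplex. We combine it with the sampling method of Clarkson and Shor [19].

**Lemma 5.** *Let $\omega(\sigma)\le\delta$, let $\Gamma$ be a great sphere, and let $r>0$. The set*

$$U=\{u\in\sigma:\rho(u,v)\le r\text{ for some }v\in\Gamma\cap\sigma\}$$

*satisfies $\nu(U)\le Cr\delta^{d-1}$.*

*Proof.* Write $\omega=\omega(\sigma)$. If $r\ge\omega/2$, use $\nu(\sigma)\le\omega^d$. Otherwise draw $m+d$ points from $\mu_\sigma$, where $m=\lfloor\omega/r\rfloor$. Almost surely their spheres and $\Gamma$ are in general position.

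Suppose that a given $d$ of the spheres meet at $u\in U$, and take $v$ as in the definition of $U$. With conditional probability at least $(1-r/\omega)^m\ge1/4$, none of the other $m$ spheres separates $u$ from $v$. In that case $u$ and $v$ belong to a common closed cell, so $u$ is a vertex of a cell meeting $\Gamma$. Taking expectations in the zone theorem gives

$$\tfrac14\binom{m+d}d\omega^{-d}\nu(U)\le C(m+d)^{d-1}.$$

Thus $\nu(U)\le C\omega^d/m\le Cr\omega^{d-1}$. ∎

Define

$$g(u)=\lambda^{2d}\int e^{-\lambda^2\rho(u,v)/20}\,d\nu(v).$$

**Lemma 6.** *There is a constant $R$, depending only on $d$, such that for $\lambda\ge\lambda_0$,*

$$\int_{\{g>R\}}F(p(u))\,d\nu(u)\le I/2.$$

*Proof.* Use Lemma 4 with $\delta=\lambda^{-3/2}$, and fix $\sigma\in\Sigma$. For $u\in\sigma$, let $D(u,r)$ be the probability that $Z^\perp$ meets the set $\{v\in\sigma:\rho(u,v)\le r\}$. By the definition of $\nu$, this set has $\nu$-measure at most $D(u,r)^d$.

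The spheres meeting $\sigma$ have total mass at most $\delta$. Lemma 5 with $\Gamma=z^\perp$ and Fubini's theorem therefore give

$$\int_\sigma D(u,r)\,d\nu(u)\le Cr\delta^d.$$

Consequently the function $M(u)=\lambda^2\sum_{j\ge1}j^{-3}D(u,j\lambda^{-2})$ satisfies $\int_\sigma M\,d\nu\le C\delta^d$.

Let $M_0$ be a constant to be chosen. Call $u\in\sigma$ *bad* if $M(u)>M_0$, or if $u$ is within $\rho$-distance $\lambda^{-7/4}$ of the boundary of $\sigma$. By Markov's inequality and Lemma 5, applied to the $d+1$ bounding spheres, the bad points of $\sigma$ have measure at most

$$C\delta^d(M_0^{-1}+\lambda^{-1/4}).$$

Multiply by $F(\sigma)$ and sum over $\Sigma$. The integral of $F(p(u))$ over all bad points is at most $C(M_0^{-1}+\lambda^{-1/4})I$. This is at most $I/2$ when $M_0$ and $\lambda_0$ are large.

It remains to bound $g$ at a point $u\in\sigma$ that is not bad. If $v\notin\sigma$, a shortest arc from $u$ to $v$ contains a boundary point $y$ of $\sigma$, and $\rho(u,v)\ge\rho(u,y)>\lambda^{-7/4}$. For $v\in\sigma$, group the points by the value of $\lambda^2\rho(u,v)$ and use $D(u,j\lambda^{-2})\le M_0j^3\lambda^{-2}$. We obtain

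$$g(u)\le\lambda^{2d}e^{-\lambda^{1/4}/20}+\sum_{j\ge1}e^{-(j-1)/20}(M_0j^3)^d,$$

which is bounded by a constant $R$. ∎

### E. Proof of Theorem 1

**Lemma 7.** *For $\lambda\ge\lambda_0$,*

$$P\{\Delta_n>\epsilon-1/(n\epsilon)\}\le C\lambda^{2d-1}e^{-n\kappa}\big(EW(\xi)+\lambda^{-2}\big), \tag{14}$$

$$P\{\Delta_n>\epsilon\}\ge c\lambda^{2d-1}e^{-n\kappa}\big(EW(\xi)-2\lambda^{-2}\big). \tag{15}$$

*Proof.* Let $m$ be the least integer with $2^{-m}\le\epsilon$. For $0\le l\le m$, let $\Sigma_l$ be given by Lemma 4 with $\delta_l=2^{-l}\lambda^{-2}$. Put $A_\sigma=\bigcup_{u\in\sigma}H_u$. This is the union of the half-spaces corresponding to the vertices of $\sigma$, and $\mu(A_\sigma\setminus H_u)\le\omega(\sigma)$ for $u\in\sigma$. In particular, (12) gives $F(\mu(A_\sigma))\le CF(\sigma)$.

For $l\ge1$, assign to each $\sigma\in\Sigma_l$ a parent $\sigma'\in\Sigma_{l-1}$ that meets it. Then $\mu(A_\sigma\triangle A_{\sigma'})\le3\delta_l$. Define

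$$x_l=n\epsilon-\epsilon^{-1}\Big(2+\sum_{l<j\le m}2^{-j/4}\Big)\ge n\epsilon-8/\epsilon.$$

Suppose that $S(H_u)>n\epsilon-1/\epsilon$, and let $u\in\sigma\in\Sigma_m$. Since $n\delta_m\le1/\epsilon$, we have $S(A_\sigma)\ge x_m$. Following parents, we find either a simplex in $\Sigma_0$ with $S(A_\sigma)\ge x_0$, or an $l\ge1$ and a simplex in $\Sigma_l$ with

$$S(A_\sigma)\ge x_l,\qquad S(A_\sigma)-S(A_{\sigma'})\ge2^{-l/4}/\epsilon.$$

Apply Lemma 1 to the first kind of event with $B'=B$ and $s=t=0$. Apply it to the second kind with $s=2^{l/2}\epsilon$. This is allowed because $s\le\sqrt{2\epsilon}\le1$ and $3n\delta_ls(s+\epsilon)\le6$. By Lemma 4, the sum of all these probabilities is at most

$$C\lambda^{-1}e^{-n\kappa}I\sum_{l\ge0}(2^l\lambda^2)^d\exp(-2^{l/4}).$$

This proves (14).

For (15), let $G=\{u:p(u)\in J,\ g(u)\le R\}$ and $T=\int_G1_{E_u}\,d\nu(u)$. Lemma 2 gives

$$ET^2=\int_GP(E_u)\int_GP(E_v\mid E_u)\,d\nu(v)\,d\nu(u)\le2R\lambda^{-2d}ET.$$

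By the Cauchy–Schwarz inequality and Lemma 2 again,

$$P\{\Delta_n>\epsilon\}\ge P\{T>0\}\ge\frac{\lambda^{2d}ET}{2R}\ge c\lambda^{2d-1}e^{-n\kappa}\int_GW(p(u))\,d\nu(u).$$

By Lemma 6 and (11), the last integral is at least

$$I/2-\lambda^{-2}-e^{-\lambda^2/50}\ge\tfrac12EW(\xi)-\lambda^{-2}.\qquad∎$$

The terms $\lambda^{-2}$ are removed by the next lemma. Here we use that $\mu$ is a distribution on $\mathbf R^d$.

**Lemma 8.** *For regular $\mu$ and $[a,b]\subset[1/5,4/5]$, we have $P\{a\le\xi\le b\}\ge c(b-a)$.*

*Proof.* For $j\ge1$, the convex hull of $j+d$ independent points has at least one facet. Hence

$$1\le2\binom{j+d}dE(1-\xi)^j\le2\binom{j+d}d\big[P\{\xi\le1/5\}+(4/5)^j\big].$$

A sufficiently large $j$, depending only on $d$, gives $P\{\xi\le1/5\}\ge c$.

It follows that, with probability at least $c$, the great circle $Z_1^\perp\cap\dots\cap Z_{d-1}^\perp$ contains a point $u$ with $p(u)\le1/5$. Along a half-circle from $u$ to $-u$, the function $p$ then passes from at most $1/5$ to at least $4/5$. On some subarc it stays in $[a,b]$ and takes the values $a$ and $b$ at the ends. The sphere $Z_d^\perp$ meets this subarc with probability at least $b-a$, and the coin selects the meeting point with probability $1/2$. ∎

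Lemma 8 and (11) give $EW(\xi)\ge c/\lambda$. For $\lambda\ge\lambda_0$, Lemma 7 now proves (4), with either $\Delta_n\ge\epsilon$ or $\Delta_n>\epsilon$ on the left. For $1\le\lambda<\lambda_0$, both sides lie between positive constants. For the left side this follows from Lemma 2 at a point with $p(u)=1/2$.

To prove (5), condition on the $d$ points that span a hyperplane:

$$h_\mu(k)=\binom{2k+d}d\binom{2k}kE[\xi(1-\xi)]^k\asymp k^{d-1/2}\,E\big[1-4(\xi-\tfrac12)^2\big]^k. \tag{16}$$

By Lemma 8, the last expectation is at least $c/\sqrt k$. Thus (5) holds for $\lambda<\lambda_0$, where both its sides are of constant order.

Let $\lambda\ge\lambda_0$ and $k=\lceil2\lambda^2\rceil$. The restriction on $\epsilon$ reads $\lambda\epsilon\le(\log n)^{-1/2}$. In particular $n\kappa=2\lambda^2+O(1)$ and $|p^*-1/2|\le1/\lambda$. For $|y|\le2\sqrt{\log\lambda}/\lambda$, (10) gives

$$nK(\tfrac12+y)=2\lambda^2+8\lambda^2y^2+O\big(\lambda^2(\epsilon|y|+\epsilon^2+y^4)\big)=2\lambda^2+8\lambda^2y^2+O(1).$$

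For these $y$, therefore, $W(\frac12+y)\asymp(1-4y^2)^k$. For larger $|y|$, both functions are at most $\lambda^{-8}$. Both have expectation at least $c/\lambda$ at $y=\xi-1/2$, so their expectations are comparable. Now (5) follows from (4) and (16). ∎

### F. Proof of Theorem 2

Let $V(r)$ be the supremum of $P\{|\xi-a|\le r\}$ over regular $\mu$ and $a\in[0,1]$. Covering an interval by shorter ones gives $V(jr)\le jV(r)$ for integers $j\ge1$. We first show that the center of the interval is immaterial:

$$\sup_\mu P\{|\xi-a'|\le r\}\ge cV(r)\qquad\text{for each }a'\in[1/4,1/2]. \tag{17}$$

Fix $\mu$ and $a$, and put $U=\{u:|p(u)-a|\le r\}$. Let $b=1$ if $a\le a'$, and $b=0$ otherwise. Let $\pi_y$ be uniform on the unit ball of $\mathbf R^d$ centered at $(y,0,\dots,0)$.

For $\nu$-almost every $u$, the first coordinate of $u$ is nonzero. For such $u$ and large $|y|$, the mass $\pi_y(H_u)$ is 1 for one sign of $y$ and 0 for the other. Hence some $y$ satisfies

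$$\nu\{u\in U:\pi_y(H_u)=b\}\ge\nu(U)/3.$$

There is an $\alpha\in[1/4,1]$ with $\alpha a+(1-\alpha)b=a'$. The distribution $\mu'=\alpha\mu+(1-\alpha)\pi_y$ is regular, and its associated measure satisfies $\nu'\ge\alpha^d\nu$. On the set just found, $|\mu'(H_u)-a'|\le r$. This proves (17).

We now claim that

$$\sup_\mu EW(\xi)\asymp V(1/\lambda),\qquad\bar h_d(k)\asymp k^{d-1/2}V(k^{-1/2}). \tag{18}$$

The upper bounds follow from (11) and (16) by summing over intervals of length $1/\lambda$ and $k^{-1/2}$, respectively. The lower bounds follow from (17) with $a'=p^*$ and $a'=1/2$. By (4) and (18), the supremum of $P\{\Delta_n>\epsilon\}$ over regular $\mu$ is comparable to the right side of (6).

Whenever a half-space has deviation strictly greater than a given number, its boundary can be translated slightly, preserving this inequality, so that it has $\mu$-measure zero and contains no sample point. The inequality then persists under small changes of the coefficients. This observation has two consequences.

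First, for a given $\mu$, consider the procedure that lists the half-spaces with rational coefficients and selects the first whose deviation exceeds $\epsilon$, if there is one. It has $|\hat L-L|>\epsilon$ whenever $\Delta_n>\epsilon$. This proves the lower bound in (6).

Second, let $\mu$ be arbitrary, and add independent $N(0,\tau^2I_d)$ vectors to the observations. The new distribution is regular. As $\tau\to0$, the deviation of a half-space with a boundary as above converges to its original deviation. By Fatou's lemma, $P\{\Delta_n\ge\epsilon\}$ is at most the supremum of the left side of (14) over regular distributions. Since $V(1/\lambda)\ge c/\lambda$, (14) and (18) give the upper bound in (6) for $\lambda\ge\lambda_0$. For smaller $\lambda$, the right side of (6) is bounded below by a constant. ∎

### G. Proof of Theorem 3

The upper bound in (7) is immediate. For the lower bound, put $j=\lceil\sqrt k\,\rceil$ and take $N=2j+d$ points with $h_d^*(j)$ halving hyperplanes. Let $\mu$ be uniform on the union of $N$ equal small balls centered at these points.

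Suppose that $d$ observations fall one in each of the $d$ balls belonging to a halving hyperplane. If the balls are small enough, the hyperplane through the observations has $j$ whole balls on each side, so $|\xi-1/2|\le d/(2N)$. Hence $V(d/(2N))\ge h_d^*(j)/N^d$, and (18) gives (7). Tóth's bound [12], quoted in Section I, then gives the lower bound in (8).

For the upper bound in (8), it suffices by (18) to prove $V(r)\le Cr^{2\gamma_d}$. A *$j$-facet* of $N$ points in general position is an oriented simplex spanned by $d$ of them whose hyperplane has exactly $j$ points on its positive side. Suppose that $P\{|\xi-a|\le r\}=\alpha>0$. By the law of large numbers, for all large $N$ some sample of size $N$ has at least $c\alpha N^d$ such facets with $|j-aN|\le2rN$.

For $d=2$, Dey [13] proved that $m$ consecutive levels in an arrangement of $N$ lines have $O(N^{4/3}m^{2/3})$ vertices. By duality, the same bound holds for the total number of $j$-facets with $m$ consecutive values of $j$. Letting $N\to\infty$ gives $\alpha\le Cr^{2/3}$.

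For general $d$ we follow the usual argument for halving hyperplanes [23, ch. 11], which rests on two results.

- *The second selection lemma* [21], [23, ch. 9]. There is an $s=s(d)>0$ such that, among any $\alpha\binom Nd$ simplices spanned by $N$ points in general position in $\mathbf R^{d-1}$, at least $c\alpha^sN^d-CN^{d-1}$ have a common interior point.
- *Lovász's lemma*, in the form given in [22]. For each $j$, a generic line crosses at most $CN^{d-1}$ of the $j$-facets.

Project our facets in a generic direction. The first result gives a generic line crossing at least $c\alpha^sN^d-CN^{d-1}$ of them. By the second, it crosses at most $C(rN+1)N^{d-1}$. Letting $N\to\infty$ gives $\alpha\le Cr^{1/s}$, which proves (8).

Finally, (9) is equivalent to $\bar h_d(k)=O(k^a)$. In one direction, use (6) and $\kappa\ge2\epsilon^2$. In the other, hold $2n\epsilon^2=k$ fixed and let $n\to\infty$, so that $n\kappa\to k$. The remaining statements follow from (8) and (7), with $k=j^2$ in the first inequality of (7). ∎

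## III. Extensions

Suppose that the statistician applies a linear rule to $\Phi(X)$, where $\Phi$ is a fixed measurable map into $\mathbf R^m$, $m\ge2$. If $\Phi(X)$ has a regular distribution, Theorem 1 applies with $m$ in place of $d$. For some choices of $\Phi$, the order of the bound no longer depends on the distribution.

An example is quadratic discrimination in the plane, where

$$\Phi(x)=(x_1,\ x_2,\ x_1^2,\ x_1x_2,\ x_2^2).$$

Assume that $X$ has a density, so that $\Phi(X)$ is regular. The square of an affine function vanishing on the line through two sample points is positive at all the other sample points. Hence the images of any two sample points span an edge of the convex hull of all the images.

For $j+5$ points, $j\ge1$, this hull is therefore a neighborly simplicial 5-polytope. By the Dehn–Sommerville relations, every such polytope has exactly $2\binom{j+2}2$ facets [25, ch. 8]. (Leroux and Rademacher [24] used this neighborliness to count the conics that split a point set.) Taking expectations gives

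$$E(1-\xi)^j=\binom{j+2}2\Big/\binom{j+5}5=\frac{60}{(j+3)(j+4)(j+5)}.$$

These are the moments of the beta $(3,3)$ distribution, so $\xi$ has that distribution. By (11), $EW(\xi)\asymp1/\lambda$. Thus (4) yields, for *every* density in the plane and $n^{-1/2}\le\epsilon\le1/4$,

$$P\Big\{\sup_{\text{quadratic rules}}|\hat L-L|\ge\epsilon\Big\}\asymp(n\epsilon^2)^4e^{-n\kappa}, \tag{19}$$

with absolute constants.

Suppose next that the states are random, the data are $n$ independent copies of $(X,\theta)$, and $L$ is the overall probability of error of a linear rule. Assume that $d\ge2$ and that $X$ has a regular distribution. Put $Z=(X,1)$ if $\theta=2$, and $Z=-(X,1)$ if $\theta=1$. Apart from boundaries, the error sets are the half-spaces $H_u$ for $Z$. The boundaries do not affect the supremum of the deviations, because the sample is in general position and $p$ is continuous. Lemmas 1–7 therefore apply.

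In place of Lemma 8, observe that every great circle contains a point $u$ with $p(u)=1/2$. For $r\le1$, follow the circle from $u$ until $\rho(u,\cdot)$ reaches $r$. On this arc $|p-1/2|\le r$, and so $P\{|\xi-1/2|\le r\}\ge r/2$. If $\epsilon\le n^{-1/4}$, then $|p^*-1/2|\le1/\lambda$, and again $EW(\xi)\ge c/\lambda$. Consequently (4) holds for the overall error when $n^{-1/2}\le\epsilon\le\min(n^{-1/4},1/4)$.

In particular, if $\theta$ is a fair coin independent of $X$, then $\xi=1/2$ identically. In this range of $\epsilon$,

$$P\Big\{\sup_{\text{linear rules}}|\hat L-L|\ge\epsilon\Big\}\asymp(n\epsilon^2)^{d-1/2}e^{-2n\epsilon^2}. \tag{20}$$

The power in (3) is thus exact for the overall error, although by Theorem 3 it can be lowered for the error in each separate state.
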